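# Recovering Sparse Linear Gene Networks up to Cycle Reversal under Hidden Confounding: Which Generic Perturbations Suffice, and How Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic perturbations make it possible to orient the edges of a gene expression network. The "Recovery" Theorem of Logsdon and Mezey determines a linear network on $p$ genes, up to reversal of cycles, when the errors are independent and normal and every gene has a locus that acts on it alone. Here we allow arbitrarily dependent errors, provided they are uncorrelated with genotype. We give a necessary and sufficient condition on the pattern of perturbations for every network with at most $d$ regulators per gene to be equivalent only to its cycle reversals. Under this condition, each such network and its weights can be recovered up to reversal, for almost all perturbation effects and without knowing the targets of any locus. No gene needs a locus of its own. We find the least number of loci that can meet the condition to within a factor $1+o(1)$ as $p\to\infty$, uniformly in $d$. It has order $d+\log p$, and for fixed $d$ it equals $\log_2p+(d+\frac12)\log_2\log_2p+O_d(1)$. Knowing the targets saves only a vanishing fraction of these loci. For weakly coupled networks and random effects, linear programming recovers the network from $O(d\log p)$ loci.

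## Author Summary

Two genes can be co-expressed because one regulates the other, because one locus acts on both, or because both respond to something unmeasured. We determine which patterns of genetic perturbation separate these explanations in every sparse linear network, and how few loci such a pattern can use. The direction of feedback loops may remain ambiguous, the unmeasured causes must be uncorrelated with genotype, and the effects of the loci must not be specially tuned.

## Introduction

Expression quantitative trait loci (eQTL) are natural experiments on a regulatory network. Logsdon and Mezey [1] showed that if each gene has a *private* locus, one that acts directly on no other gene, then a linear network is determined up to reversal of its cycles. They read the network from the zeros of a block of the precision matrix. Their argument needs a diagonal error covariance, which a single unmeasured common cause can destroy. It also needs as many loci as genes. In their yeast analysis, only 35 of 5,727 genes passed the screen for strong, independent loci.

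Other work relaxes these requirements in part. If the private loci are known, classical rank conditions identify the network even with correlated errors [2]; see also [3]. Equivalence of cyclic graphs has been studied for independent normal errors [4,5] and for independent non-normal errors [6], recently with latent variables [7]. Cycles and confounders can be handled together using known interventions that randomize their targets independently [8], or using unknown random shifts with uncorrelated components [9]. A genotype, which shifts all its targets at once by fixed amounts, is of neither kind. Confounding with unknown targets has been treated for acyclic networks in which each gene has valid instruments [10], and for two traits under distributional assumptions on the genetic effects [11]. For a related representation learning problem, see [12].

The closest result with fewer loci than genes is due to Pfister and Peters [13]; see also [14]. They identify the sparse equation of one response from instruments known not to act on it. Their graphical criterion assumes an acyclic graph, generic weights and a childless response, and they note that it fails when the response has children. Sparsity has also been used to locate invalid instruments for a single exposure [15].

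In this paper we treat an entire cyclic network, with any number of hidden confounders and with unknown targets. We first show that, for generic effects, private loci still determine the graph up to reversal among models that have private loci. We then drop private loci and characterize the perturbation patterns that work for all networks of in-degree at most $d$. Finally, we prove asymptotically matching bounds on the size of such patterns and give recovery algorithms.

## Results

### The confounded network model

Let $Y$ be a row vector of $p\ge2$ expression levels and $X$ a row vector of $m$ genotypes, both centered and with finite second moments. We assume

$$Y\Lambda=XB+E,\qquad \operatorname{Cov}(X,E)=0,\qquad \operatorname{Cov}(X)\text{ nonsingular}.\tag{1}$$

The *network* $\Lambda$ is invertible and has unit diagonal. Its graph has an edge $i\to j$, for $i\ne j$, when $\Lambda_{ij}\ne0$. Nothing more is assumed about $E$. The data determine the matrix of total genetic effects,

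$$\Pi=\operatorname{Cov}(X)^{-1}\operatorname{Cov}(X,Y)=B\Lambda^{-1}.\tag{2}$$

Confounding creates ambiguities beyond cycle reversal. Suppose gene 1 regulates gene 2 and each has one private locus. The same data are produced by a model with no regulation in which the first locus acts on both genes.

### Sufficient sets of perturbations

Let $N_j=\{r:B_{rj}\neq0\}$ be the set of loci acting directly on gene $j$. We call $\mathcal N=(N_1,\dots,N_p)$ the *architecture*, and write $N(S)=\bigcup_{i\in S}N_i$. Fix $1\le d\le p-1$. The architecture is **$d$-resolving** if

$$|N(S)\setminus N_j|\ \ge\ \min(|S|+1,\ d+1)\tag{3}$$

for every gene $j$ and every nonempty set $S$ of other genes. It is **$d$-separating** if it satisfies the weaker inequalities

$$|N(S)\setminus N_j|\ \ge\ \min(|S|,\ d+1).\tag{4}$$

Our main result, the "Confounded Recovery" Theorem in the **Methods**, shows that (3) is exactly the condition under which every network of in-degree at most $d$ is equivalent only to its cycle reversals. When (3) holds, each such network is recoverable up to reversal for almost all values of the nonzero entries of $B$. When the targets are known, (4) is the exact condition for unique recovery in the same sense (Theorem 2).

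### The number of perturbations

Let $m_0(p,d)\le m_1(p,d)$ be the least numbers of loci in a $d$-separating and a $d$-resolving architecture. Theorem 3 and its Corollary show that both are asymptotic to $d+x_*$ as $p\to\infty$, where $x_*>0$ solves

$$\psi(x):=(d+x)\ln(d+x)+d\ln d-(2d+x)\ln(d+x/2)=\ln(p/d).\tag{5}$$

| Regime as $p\to\infty$ | Value of both $m_0$ and $m_1$ |
|---|---|
| $d$ fixed | $\log_2p+(d+\frac12)\log_2\log_2p+O_d(1)$ |
| $d/\log p\to0$ | $(1+o(1))\log_2p$ |
| $d/\log p\to\infty$ | $(1+o(1))\,d$ |
| any $d$ | $\Theta(d+\log p)$ |

Even with independent normal errors and known targets, determining the weights of every such network takes at least $\max(d,\log_2p)$ loci (Proposition 1). In the first three regimes, therefore, confounding and unknown targets require no extra loci to first order.

### The algorithm

For a $d$-resolving architecture and generic effects, the following procedure recovers a network of in-degree at most $d$ up to reversal. It uses $(mp)^{d+O(1)}$ arithmetic operations once $\Pi$ is available. Here $\|\cdot\|_0$ counts nonzero entries.

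**Step 1: Total effects.** Regress each expression trait on the genotypes to obtain $\Pi$.

**Step 2: Candidate equations.** Consider each nonempty set $T$ of at most $d+1$ genes and each set $Z$ of $|T|-1$ loci. If $\Pi_{Z,T}$ has full row rank, record a vector spanning its kernel, padded with zeros outside $T$.

**Step 3: Selection.** Scan the candidates $v$ in increasing order of $\|\Pi v\|_0$, keeping each one that is linearly independent of those already kept. Arrange the resulting $p$ columns to have a nonzero diagonal, and rescale that diagonal to one.

For weakly coupled networks and random effects, the search can be replaced by one linear program per gene (Theorem 4).

## Discussion

In a sparse network, identification does not depend on each gene having its own locus. It depends on whether the loci that miss a gene reach its possible regulators in sufficient number. Pleiotropic loci can do this for many genes at once.

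Some assumptions remain. The model is linear, and the confounders must be uncorrelated with genotype. The genetic effects must be generic, which can fail if several loci act on several genes through one unmeasured regulator. Some such restriction is unavoidable when $m<p$ (Proposition 1). The smallest architectures are highly pleiotropic, so they are closer to designed multiplex perturbations than to *cis*-eQTL. The constants in Theorem 4 are not optimized, and we have not evaluated the algorithms on data.

## Methods

### Fits and equivalence

Write $\lambda_j$ and $b_j$ for the columns of $\Lambda$ and $B$, $e_j$ for the standard basis vectors, and $\mathbb R^C$ for the vectors supported in $C$. Let $\mathcal L_d$ be the set of networks of in-degree at most $d$. "Almost every $B$" refers to Lebesgue measure on the entries allowed by the architecture. The exceptional set may depend on $\Lambda$.

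A *fit* is a pair $(\Lambda',B')$ in which $\Lambda'$ is a network and $B'=\Pi\Lambda'$. Equivalently, $(\Lambda',B')=(\Lambda A,BA)$ with $A=\Lambda^{-1}\Lambda'$. Every fit satisfies (1) for the same $X$ and $Y$, with error $EA$. By (2), no other pair does.

A fit is a *cycle reversal* of $(\Lambda,B)$ if $A$ has exactly one nonzero entry in each column. Then $\lambda'_l$ is proportional to $\lambda_{\sigma(l)}$ for a permutation $\sigma$ with $\Lambda_{l,\sigma(l)}\ne0$ for all $l$. The nontrivial cycles of $\sigma$ are disjoint directed cycles of the graph, and they are reversed in $\Lambda'$. We count the model itself as a reversal. An acyclic model has no other.

A *structure* is a graph together with an architecture. It is described by the supports $F_1,\dots,F_p$ of the columns of

$$\Gamma=\begin{bmatrix}\Lambda\\B\end{bmatrix}.$$

Thus $F_j$ consists of gene $j$, its parents and $N_j$. The reversals of a structure are the reorderings of these sets that keep gene $j$ in the $j$th set. A structure can generate a distribution exactly when it can generate its $\Pi$. As in [5], we compare models up to closure.

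**Definition of equivalence:** Two structures are equivalent if the sets of matrices $B\Lambda^{-1}$ that they generate have the same closure.

### Recovery theorems

We begin by bounding the number of accidental zeros in a combination of generic columns. Counts of this kind are familiar from matrix sparsification [16] and from identification under expansion conditions [17]. Using arbitrary subspaces lets us handle $m<p$ and special values of $\Lambda$.

**Lemma 1:** Fix an architecture and a nonzero subspace $W\subseteq\mathbb R^p$. For almost every $B$ and all $a\in W$, the vector $Ba$ has at most $\dim W-1$ zeros among the coordinates in $N(\operatorname{supp}a)$.

**Proof of Lemma 1:** Let $w=\dim W$, and let $D$ be the number of free entries of $B$. Fix $w$ distinct loci $r$ and, for each, a gene $k(r)$ with $r\in N_{k(r)}$. Suppose a unit vector $a\in W$ has $a_{k(r)}\ne0$ and $(Ba)_r=0$ at all these loci. Then the $w$ entries $B_{r,k(r)}$ are smooth functions of $a$ and the other $D-w$ entries. So $B$ lies in a smooth image of a manifold of dimension $(w-1)+(D-w)=D-1$, which is a null set. There are finitely many choices of loci and genes. ∎

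**Lemma 2:** Fix an architecture and a network $\Lambda$. For almost every $B$ the following holds. Let $\|\Lambda a\|_0\le d+1$, and let $\bar a$ be either $a$ or $a$ with one coordinate set to zero. If $\bar a$ has support $C\neq\emptyset$, then $B\bar a$ has at most $\min(|C|,d+1)-1$ zeros in $N(C)$.

**Proof of Lemma 2:** Apply Lemma 1 to the spaces $\mathbb R^C$, to the spaces $\Lambda^{-1}\mathbb R^T$ with $|T|=d+1$, and to the images of the latter when one coordinate is set to zero. These are finitely many. The vector $\bar a$ lies in one of dimension $|C|$ and in one of dimension at most $d+1$. ∎

Our first theorem keeps the perturbation hypothesis of [1] and removes the independence and normality of the errors. It needs no degree bound, and we need not know which loci are private.

**Theorem 1:** Suppose every gene has a private locus. For every network $\Lambda$ and almost every $B$, consider the fits in which every gene has a private locus. The graphs of those minimizing $\|\Lambda'\|_0$ are exactly the graphs of the cycle reversals of $(\Lambda,B)$.

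**Proof of Theorem 1:** For an ordered set $Z$ of $p$ loci, let $B_Z$ be the corresponding square submatrix. Regard $\operatorname{adj}(B_Z)_{kl}$ as a polynomial in the free entries of $B$. Each of its monomials has one variable from every column other than $k$, and none from column $k$. Different values of $k$ therefore contribute different monomials, so $\sum_k\Lambda_{ik}\operatorname{adj}(B_Z)_{kl}$ is a nonzero polynomial whenever one of its terms is. Discard the zero sets of all such nonzero polynomials.

If the fit $(\Lambda A,BA)$ has private loci $Z$, then $B_ZA$ is diagonal and invertible. Hence $A$ equals $\operatorname{adj}(B_Z)$ up to column scaling, and $A_{kl}\ne0$ implies $\operatorname{supp}\lambda'_l\supseteq\operatorname{supp}\lambda_k$.

Since $A$ is invertible, some permutation $\sigma$ has $A_{\sigma(l),l}\ne0$ for all $l$. It follows that $\|\Lambda'\|_0\ge\|\Lambda\|_0$. Equality forces $\operatorname{supp}\lambda'_l=\operatorname{supp}\lambda_{\sigma(l)}$ for all $l$. This set contains $l$, so the graph is that of a reversal. Conversely, every reversal has private loci and attains equality. ∎

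The two-gene example shows why Theorem 1 must restrict the competing fits. In parts (b) and (c) of the main theorem, competitors may have any architecture and any in-degree.

**"Confounded Recovery" Theorem:** For an architecture $\mathcal N$ and $1\le d\le p-1$, the following are equivalent.

(a) $\mathcal N$ is $d$-resolving.

(b) For every graph $G$ of in-degree at most $d$, the structures equivalent to $(G,\mathcal N)$ are exactly its cycle reversals.

(c) For every such $G$ and almost every $(\Lambda,B)$ with structure $(G,\mathcal N)$, the fits minimizing $\|\Lambda'\|_0+\|B'\|_0$ are exactly the cycle reversals of $(\Lambda,B)$.

Moreover, these conditions imply a statement that needs no genericity of the network weights.

(d) For every $\Lambda\in\mathcal L_d$ and almost every $B$, the fits minimizing $\|B'\|_0$ subject to $\Lambda'\in\mathcal L_d$ are exactly the cycle reversals of $(\Lambda,B)$.

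**Proof of the "Confounded Recovery" Theorem:**

*(a) implies (d).* Take $B$ as in Lemma 2. Let $\|\Lambda a\|_0\le d+1$, where $a$ has support $C$ and $|C|\ge2$. For any $j\in C$, condition (3) with $S=C\setminus\{j\}$ gives $|N(C)|\ge|N_j|+\min(|C|,d+1)$. By Lemma 2,

$$\|Ba\|_0\ge|N_j|+1\qquad\text{for every }j\in C.\tag{6}$$

Now let $(\Lambda A,BA)$ be a fit with $\Lambda A\in\mathcal L_d$, and choose $\sigma$ with $A_{\sigma(l),l}\neq0$ for all $l$. By (6), column $l$ of $BA$ has at least $|N_{\sigma(l)}|$ nonzero entries, with equality exactly when column $l$ of $A$ has one nonzero entry. Summing over $l$ proves (d).

*(a) implies (c).* Write $F(S)=\bigcup_{i\in S}F_i$, and let $S$ be nonempty with $j\notin S$. The set $F(S)\setminus F_j$ contains at least $\max(|S|-d,0)$ genes, namely the members of $S$ that are not parents of $j$. By (3) it also contains at least $\min(|S|,d)+1$ loci. Therefore

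$$|F(S)\setminus F_j|\ge|S|+1.\tag{7}$$

Apply Lemma 1 to $\Gamma$ in place of $B$, with $W=\mathbb R^C$ and with the diagonal of $\Lambda$ temporarily free. For almost every $\Gamma$, each $a$ with support $C$ of size at least two satisfies

$$\|\Gamma a\|_0\ge|F(C)|-|C|+1\ge|F_j|+1\qquad\text{for every }j\in C.$$

This property is invariant under column scaling. By Fubini's theorem it also holds almost everywhere when the diagonal is fixed at one. Summing over the columns of $A$ as before proves (c).

*(a) implies (b).* We use matching ranks, as in [7], and the classical argument for uniqueness of a presentation of a transversal matroid [18].

For a set $H$ of genes and loci, let $\nu(H)$ be the size of a largest matching between the elements of $H$ and the sets $F_i$ containing them. This is the maximum rank of the rows $H$ of $\Gamma$ over all parameters. It is therefore the maximum rank of the same rows of

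$$\Gamma\Lambda^{-1}=\begin{bmatrix}I\\\Pi\end{bmatrix}.$$

Taking a closure does not change a maximum rank, so equivalent structures have the same function $\nu$.

Let $H_j$ be the complement of $F_j$. By (7) and Hall's theorem,

- $\nu(H_j)=\nu(H_j\setminus\{z\})=p-1$ for each $z\in H_j$;
- $\nu(H_j\cup\{z\})=p$ for each $z\in F_j$.

Let $F'_1,\dots,F'_p$ be an equivalent structure. By König's theorem, the incidence graph between $H_j$ and the sets $F'_l$ has a vertex cover of size $p-1$. This cover contains no $z\in H_j$, since otherwise $\nu(H_j\setminus\{z\})\le p-2$. It thus consists of $p-1$ of the sets, and the remaining set $F'_l$ is contained in $F_j$.

For $z\in F_j$, the equality $\nu(H_j\cup\{z\})=p$ forces $z\in F'_l$. Hence $F'_l=F_j$. The sets $F_j$ are distinct by (7), so the second structure is a reordering of the first. Conversely, reordering and rescaling the columns of $\Gamma$ does not change $\Pi$.

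*Each of (b) and (c) implies (a).* Suppose (3) fails for a gene $j$. After shrinking the offending set to size $d$ if necessary, we have $1\le|S|\le d$ and $|K|\le|S|$, where $K=N(S)\setminus N_j$. Take $S$ minimal with these properties.

Then $K$ can be matched into $S$. This is clear if $|S|=1$. Otherwise every nonempty proper subset $S'$ has $|N(S')\setminus N_j|>|S'|$, so $|K|=|S|$ and Hall's theorem gives a perfect matching. Consequently $B_{K,S}$ has full row rank for almost every $B$.

Let $G$ be the star with edges $i\to j$ for $i\in S$, and write $\Lambda_{ij}=-w_i$. Column $i\ne j$ of $\Pi$ is $b_i$, and column $j$ is $b_j+\sum_{i\in S}w_ib_i$. When $B_{K,S}$ has full row rank, the last expression is a surjective linear map from $(w,b_j)$ onto $\mathbb R^{N_j\cup K}$. So the star is equivalent to the edgeless graph with $N_j$ enlarged to $N_j\cup K$.

The star is acyclic, so this is not a reversal, and (b) fails. The fit $(I,\Pi)$ removes $|S|$ nonzero entries and adds at most $|K|\le|S|$, so (c) fails too. ∎

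Known targets remove the reversals and slightly weaken the condition needed.

**Theorem 2:** An architecture $\mathcal N$ is $d$-separating if and only if, for every $\Lambda\in\mathcal L_d$ and almost every $B$, the pair $(\Lambda,B)$ is the only fit with architecture $\mathcal N$ and network in $\mathcal L_d$.

**Proof of Theorem 2:** Assume (4), and take $B$ as in Lemma 2. Let $(\Lambda A,BA)$ be such a fit and let $a$ be column $j$ of $A$. Obtain $\bar a$ by setting $a_j$ to zero, and suppose its support $S$ is nonempty. Both $Ba$ and $b_j$ vanish outside $N_j$, so $B\bar a$ vanishes on $N(S)\setminus N_j$. By (4) this contradicts Lemma 2. Hence $A$ is diagonal, and the unit diagonals force $A=I$.

If (4) fails, there are a gene $j$ and a minimal set $S\not\ni j$ with $|N(S)\setminus N_j|<|S|\le d+1$. Delete the rows $N_j$ from $B$. The columns indexed by $S$ become dependent. By Hall's theorem, every proper subset of them is independent for almost every $B$. So there is a vector $a$ with support exactly $S$, not depending on $b_j$, such that $\operatorname{supp}Ba\subseteq N_j$.

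Fix $i_0\in S$. Let $\Lambda$ have $\Lambda_{ij}=-1$ for $i\in S\setminus\{i_0\}$ and no other edges, so that $\Lambda a=a$. If $|S|\ge2$, scale $a$ so that $a_{i_1}=1$ for some $i_1\in S\setminus\{i_0\}$. Replace $(\lambda_j,b_j)$ by $(\lambda_j+a,\ b_j+Ba)$. The result is an acyclic fit in which $j$ has at most $\max(1,|S|-1)\le d$ parents, one of them the new parent $i_0$. For almost every $b_j$ its architecture is $\mathcal N$. ∎

### Minimal architectures

For $m\ge d$, define

$$\Phi(m,d)=\max_{0\le k\le m}\frac{\binom mk}{\binom{k+d}{d}}=\frac{m!\,d!}{\lfloor\frac{m+d}2\rfloor!\,\lceil\frac{m+d}2\rceil!}.$$

The ratio equals $m!\,d!/((m-k)!\,(k+d)!)$, so the maximum is attained at $k=\lfloor(m-d)/2\rfloor$. Taking $k=0$ shows that $\Phi\ge1$.

Part (a) below adapts Lubell's permutation argument [19]; inequalities of this type for unidirectional codes appear in [20]. Part (b) uses random coding with deletion. Part (c) applies the power-sum construction of Graham and Sloane [21].

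**Theorem 3:** Let $1\le d\le p-1$.

(a) If a $d$-separating architecture has $m$ loci, then $m\ge\max(d,\log_2p)$ and $p\le(d+1)\,\Phi(m,d)$.

(b) A $d$-resolving architecture with $m$ loci exists if $m\ge d+4$ and $p\le\dfrac{(d+1)^2}{270\,m}\,\Phi(m,d)$.

(c) One also exists if $m>d$ and $p\le\binom{m}{\lfloor m/2\rfloor}/(2m)^d$.

**Proof of Theorem 3:** (a) Condition (4) with $|S|=d$ gives $m\ge d$. With $|S|=1$ it shows that the sets $N_j$ are distinct, so $p\le2^m$.

Order the loci uniformly at random. Call gene $j$ *early* if $N_j$ lies among the first $\min(m,|N_j|+d)$ loci. With $k=|N_j|$, this has probability $\binom{k+d}{k}/\binom mk$ if $k+d\le m$, and probability one otherwise. In both cases the probability is at least $1/\Phi$.

Suppose $d+2$ genes were early. Let $j$ have the largest set among them, and let $S$ be the other $d+1$. Then $|N_j\cup N(S)|\le|N_j|+d$, contradicting (4). So at most $d+1$ genes are early, and taking expectations gives $p/\Phi\le d+1$.

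(b) Let $k=\lfloor(m-d)/2\rfloor\ge2$, and draw $2p$ independent uniform $k$-sets $N_j$. Call $j$ *bad* if, for some $1\le t\le d$, a set of size $k+t$ contains $N_j$ and $t$ of the other drawn sets. For a given $t$, this has probability at most

$$\binom{m}{t}\binom{2p}{t}\left(\frac{\binom{k+t}{t}}{\binom mk}\right)^t\le\left(\frac{2\mathrm e^2mp\binom{k+t}t}{t^2\binom mk}\right)^t.$$

Since $k\ge2$, the ratio $\binom{k+t}t/((t+1)(t+2))$ is nondecreasing in $t$. Also $(t+1)(t+2)\le6t^2$. Hence $\binom{k+t}t/t^2\le6\binom{k+d}d/(d+1)^2$, and the probability is at most

$$\left(\frac{12\mathrm e^2mp}{(d+1)^2\Phi}\right)^t\le3^{-t}.$$

Each index is therefore bad with probability at most $1/2$, so some draw has $p$ indices that are not bad. Their sets satisfy $|N(S)\setminus N_j|\ge|S|+1$ whenever $1\le|S|\le d$, which implies (3).

(c) Choose a prime $q$ with $m\le q\le2m$, and label the loci by distinct elements of $\mathbb F_q$. Classify the $\lfloor m/2\rfloor$-sets by their first $d$ power sums. Some class has at least $p$ members.

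Suppose two members $N,N'$ had $1\le|N\setminus N'|=t\le d$. The disjoint $t$-sets $N\setminus N'$ and $N'\setminus N$ would have the same first $t$ power sums. Since $q>t$, Newton's identities would make them the root set of the same polynomial, which is impossible. So all differences have size at least $d+1$, which implies (3). ∎

**Corollary:** Let $L=\ln(p/d)$, and let $x_*$ solve (5). For $i=0,1$, uniformly in $d$ as $L\to\infty$,

$$m_i(p,d)=d+\left(1+O\!\left(\frac{\ln L}{L}\right)\right)x_*.\tag{8}$$

Moreover, $m_i(p,d)\sim d+x_*$ as $p\to\infty$, uniformly over $1\le d\le p-1$, and the estimates in the table hold.

**Proof of the Corollary:** We have $\psi(0)=0$ and $\psi'(x)=\ln\frac{d+x}{d+x/2}$, so $\psi$ is increasing and convex. Integrating

$$\frac{x}{2(d+x)}\le\psi'(x)\le\min\left(\frac x{2d},\ \ln2\right)$$

gives $\frac{x^2}{4(d+x)}\le\psi(x)\le\min(\frac{x^2}{4d},x\ln2)$. Therefore

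$$\max\left(2\sqrt{dL},\ L/\ln2\right)\le x_*\le2\sqrt{dL}+4L.\tag{9}$$

Stirling's formula gives $\ln\Phi(d+x,d)=\psi(x)-\frac12\ln(1+x/d)+O(1)$, with an absolute constant. By Theorem 3, there is an absolute $C$ such that, for $m=d+x$:

- a separating architecture requires $\psi(x)\ge L-C$;
- a resolving architecture exists if $x\ge4$ and $\psi(x)\ge L+\frac32\ln(1+x/d)+C$.

By convexity, the first condition forces $x\ge(1-C/L)x_*$. For the second, take $x=\lceil(1+2(\ln L)/L)x_*\rceil$. Convexity gives $\psi(x)\ge L+2\ln L$, while (9) gives $x_*\ge L$ and $x/d=O(L)$. So this $x$ suffices for large $L$, which proves (8).

Deleting genes preserves (3), so $m_1(p,d)\le m_1(p^2,d)$. Applying (8) and (9) with $p^2$ in place of $p$ gives

$$\max(d,\log_2p)\le m_0\le m_1\le d+O\left(\sqrt{d\log p}+\log p\right).$$

This proves the last two rows of the table. It also gives $m_i\sim d\sim d+x_*$ when $p/d$ stays bounded. Together with (8), that proves the uniform statement.

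If $d=o(\log p)$, then $L\sim\ln p$ and $x_*/d\to\infty$. Hence $\psi(x_*)\sim x_*\ln2$, which gives the second row. For fixed $d$, the bounds on $p$ in Theorem 3(a) and 3(c) both have order $2^mm^{-d-1/2}$, which gives the first row. ∎

The next result shows that independent errors do not remove the need for these loci, and that genericity cannot be dropped.

**Proposition 1:** (a) Let $m<\max(d,\log_2p)$. For every architecture there is a $\Lambda\in\mathcal L_d$ with the following property. For every $B$ and standard normal $E$, infinitely many fits have the same architecture, a network in $\mathcal L_d$, and independent normal errors.

(b) Let $m<p$. For every $B$, two networks in $\mathcal L_1$ with different graphs give the same $\Pi$.

**Proof of Proposition 1:** (a) If $m<\log_2p$, two genes have $N_i=N_j$. Let $C=\{i,j\}$ and take the plane $\mathbb R^C$. If $m<d$, let $C$ be any $d+1$ genes and take a plane in $\mathbb R^C\cap\ker B$. In either case, a rotation $A$ of this plane through a small angle leaves the support of $BA$ equal to that of $B$.

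Let $\Lambda$ be any network with all its edges inside $C$. Rescaling the columns of $(\Lambda A,BA)$ to restore the unit diagonal gives a fit of the required kind. Distinct small angles give distinct fits, because a small nontrivial rotation is not diagonal.

(b) Take $0\ne a\in\ker B$, with support $\{i_1,\dots,i_s\}$. Let $\Lambda$ be the path with $\Lambda_{i_t,i_{t+1}}=-a_{i_t}/a_{i_{t+1}}$. Then $\Lambda a=a_{i_s}e_{i_s}$, so $\Pi e_{i_s}=0$. Some gene other than $i_s$ has no parent. Adding an edge of small weight from $i_s$ to that gene keeps $\Lambda$ invertible and leaves $\Pi\Lambda=B$ unchanged. ∎

### Algorithms

**Search algorithm.** Let the architecture be $d$-resolving, let $\Lambda\in\mathcal L_d$, and take $B$ as in Lemma 2. Put $T=\operatorname{supp}\lambda_j$. The first paragraph of the proof of Theorem 2 shows that any $v\in\mathbb R^T$ with $\operatorname{supp}\Pi v\subseteq N_j$ is proportional to $\lambda_j$. Thus the rows of $\Pi$ outside $N_j$, restricted to $T$, have rank $|T|-1$, and Step 2 records $\lambda_j$ up to scale.

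Step 3 is the greedy algorithm for a basis of minimum weight. Its output is therefore a fit with $\Lambda'\in\mathcal L_d$ and $\|B'\|_0\le\|B\|_0$. By part (d) of the main theorem, it is a cycle reversal.

If the kernel vectors are computed by cofactors, every decision tests whether one of finitely many polynomials in $\Pi$ vanishes. For a fixed model with finite fourth moments and $n$ independent samples, least squares estimates $\Pi$ with error $O_P(n^{-1/2})$. Treating absolute values below $n^{-1/4}$ as zero therefore recovers the graph up to reversal with probability tending to one.

**Convex selection.** Given an estimate $\hat\Pi$, we solve for each gene $j$ the linear program

$$\min_{v:\ v_j=1}\ \|\hat\Pi v\|_1+\mu\|v\|_1.\tag{10}$$

This adds a lasso penalty to the program used for dictionary learning by Spielman, Wang and Wright [22]. The penalty is what permits $m<p$.

**Theorem 4:** Let $\Lambda\in\mathcal L_d$. Suppose $\Lambda$ and $\Lambda^{-1}$ have operator norm at most $\kappa$, and each row of $\Lambda-I$ has Euclidean norm at most $\rho$. Let the entries of $B$ be independent, standard normal with probability $\theta>0$ and zero otherwise. Assume $\delta=1-\theta-\rho>0$ and

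$$m\ge\left(\frac{240\kappa^2}{\theta\delta}\right)^2d\ln p.$$

Put $\varepsilon=15\kappa\sqrt{m\ln p}$ and $\mu=2\varepsilon$. With probability at least $1-4/p$, the following holds for all $j$. If every column of $\hat\Pi-\Pi$ has $\ell_1$ norm at most $\xi\le\varepsilon$, then every solution $v$ of (10) satisfies

$$\|v-\lambda_j\|_2\le\frac{8\kappa\,\xi\,\|\lambda_j\|_1}{\theta\delta m}.$$

In particular, $\hat\Pi=\Pi$ gives exactly $\Lambda$.

The conditions on $\Lambda$ hold with $\kappa=1/(1-\rho)$ whenever $\|\Lambda-I\|\le\rho<1$. This, for fixed $\rho$, is what we mean by weak coupling.

**Proof of Theorem 4:** Fix $j$ and let $\pi_r$ be row $r$ of $\Pi$. Put $w_r=\mathbf 1\{B_{rj}=0\}\pi_r$ and $z_r=\operatorname{sign}(B_{rj})\pi_r$. Since $\pi_r\lambda_j=B_{rj}$,

$$\|\Pi(\lambda_j+h)\|_1-\|\Pi\lambda_j\|_1\ \ge\ f(h):=\sum_r|w_rh|+\sum_rz_rh.$$

*Expectation.* Let $h_j=0$ and $u=\Lambda^{-1}h$, and write $u_{-j}$ for $u$ without coordinate $j$. From $(\Lambda u)_j=0$ we get $|u_j|\le\rho\|u_{-j}\|_2$, and hence $\|h\|_2\le\sqrt2\kappa\|u_{-j}\|_2$.

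With $c=\sqrt{2/\pi}$, we have $\mathbb E\,z_rh=c\theta u_j$. Jensen's inequality, applied over the zero pattern of $B$, gives $\mathbb E|w_rh|\ge(1-\theta)\theta c\|u_{-j}\|_2$. Therefore

$$\mathbb Ef(h)\ge c\,m\theta\delta\|u_{-j}\|_2\ge\frac{m\theta\delta}{2\kappa}\|h\|_2.$$

*Deviation.* Let $D_1$ and $D_2$ be the largest absolute deviations of the two sums in $f$ from their means, over $\|h\|_1\le1$. Let $s_r$ be independent random signs. The symmetrization and contraction inequalities [23, Lemma 6.3 and Theorem 4.12] give, for $t>0$,

$$\mathbb E\,\mathrm e^{tD_1}\le\mathbb E\,\mathrm e^{4t\|\sum_rs_rw_r\|_\infty},\qquad\mathbb E\,\mathrm e^{tD_2}\le\mathbb E\,\mathrm e^{2t\|\sum_rs_rz_r\|_\infty}.$$

In the last sum we may replace $\operatorname{sign}(B_{rj})$ by $\mathbf 1\{B_{rj}\ne0\}$ without changing its law. Given the $s_r$ and the zero pattern, each coordinate of either sum is then centered normal with variance at most $m\kappa^2$. The two right sides are thus at most $2p\,\mathrm e^{8t^2m\kappa^2}$ and $2p\,\mathrm e^{2t^2m\kappa^2}$.

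By Markov's inequality, the events $D_1>2\varepsilon/3$ and $D_2>\varepsilon/3$ each have probability at most $2/p^2$. So with probability at least $1-4/p$, we have $f(h)\ge\mathbb Ef(h)-\varepsilon\|h\|_1$ for all $j$ and $h$.

*Conclusion.* Let $v=\lambda_j+h$ solve (10). In passing from $\lambda_j$ to $v$, the first term of (10) increases by at least

$$\frac{m\theta\delta}{2\kappa}\|h\|_2-2\varepsilon\|h\|_1-2\xi\|\lambda_j\|_1.$$

Since $h_j=0$ and $j$ has at most $d$ parents, the penalty increases by at least $2\varepsilon(\|h\|_1-2\sqrt d\,\|h\|_2)$. The total increase is at most zero, and the bound on $m$ gives $4\varepsilon\sqrt d\le m\theta\delta/(4\kappa)$. Hence

$$\frac{m\theta\delta}{4\kappa}\|h\|_2\le2\xi\|\lambda_j\|_1.\qquad∎$$

## References

1. Logsdon BA, Mezey J (2010) Gene expression network reconstruction by convex feature selection when incorporating genetic perturbations. PLoS Comput Biol 6: e1001014.
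2. Koopmans TC, Rubin H, Leipnik RB (1950) Measuring the equation systems of dynamic economics. In: Statistical Inference in Dynamic Economic Models. New York: Wiley.
3. Cai X, Bazerque JA, Giannakis GB (2013) Inference of gene regulatory networks with sparse structural equation models exploiting genetic perturbations. PLoS Comput Biol 9: e1003068.
4. Ghassami A, Yang A, Kiyavash N, Zhang K (2020) Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. Proc ICML, PMLR 119: 3494–3504.
5. Johnson J, Semnani P (2025) Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407.
6. Lacerda G, Spirtes P, Ramsey J, Hoyer PO (2008) Discovering cyclic causal models by independent components analysis. Proc UAI.
7. Dai H, Albrecht I, Spirtes P, Zhang K (2026) Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
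8. Hyttinen A, Eberhardt F, Hoyer PO (2012) Learning linear cyclic causal models with latent variables. J Mach Learn Res 13: 3387–3439.
9. Rothenhäusler D, Heinze C, Peters J, Meinshausen N (2015) backShift: learning causal cyclic graphs from unknown shift interventions. Adv Neural Inf Process Syst 28.
10. Chen L, Li C, Shen X, Pan W (2024) Discovery and inference of a causal network with hidden confounding. J Am Stat Assoc 119.
11. Mo L, Zhao Q (2026) Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.
12. Instrumental-variable causal representation learning with correlated disturbances (2026). arXiv:2612.16087.
13. Pfister N, Peters J (2022) Identifiability of sparse causal effects using instrumental variables. arXiv:2203.09380.
14. Schur F, Pfister N, Ding P, Mukherjee S, Peters J (2026) Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.
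15. Kang H, Zhang A, Cai TT, Small DS (2016) Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. J Am Stat Assoc 111: 132–144.
16. Hoffman AJ, McCormick ST (1984) A fast algorithm that makes matrices optimally sparse. In: Progress in Combinatorial Optimization. Academic Press.
17. Anandkumar A, Hsu D, Javanmard A, Kakade S (2013) Learning linear Bayesian networks with latent variables. Proc ICML.
18. Bondy JA (1972) Presentations of transversal matroids. J London Math Soc (2) 5: 289–292.
19. Lubell D (1966) A short proof of Sperner's lemma. J Combin Theory 1: 299.
20. Zhang Z, Xia XG (1993) LYM-type inequalities for tEC/AUED codes. IEEE Trans Inf Theory 39: 232–238.
21. Graham RL, Sloane NJA (1980) Lower bounds for constant weight codes. IEEE Trans Inf Theory 26: 37–43.
22. Spielman DA, Wang H, Wright J (2012) Exact recovery of sparsely-used dictionaries. Proc COLT.
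23. Ledoux M, Talagrand M (1991) Probability in Banach Spaces. Berlin: Springer.
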